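# GiCoF: Giant Component Fusion for Minimax Optimal Incomplete Multi-View Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchor graphs make incomplete multi-view clustering scalable, but existing theory does not determine how many anchors and views a given accuracy requires. The end-to-end guarantee for SCoGF has separate budgets for the two, assumes eigengaps, and leaves a remainder that does not vanish for a fixed number of views. We propose GiCoF (Giant Component Fusion), a single-pass method that averages masked anchor graphs and keeps the $K$ largest components. For separated clusters with conditionally independent views, we prove that the minimax misclustering rate with $m$ anchors is $(1-1/K)e^{-L+o(1+L)}$ and that GiCoF attains it. The exponent $L$ is an explicit function of $m$, the missing rates, and the packing numbers of the clusters. No connectivity, density bound, or eigengap is assumed. For $V$ views with missing rate $\eta$ and packing parameter $M$, beating random guessing is possible exactly when $m(V-1)(1-\eta)^2>M$. Under the data assumptions of SCoGF, with arbitrary dependence between views, we also prove finite-sample exact recovery for any number of views.

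## 1 Introduction

Multi-view clustering seeks one partition of samples that are described by several feature sets. When views are missing and the sample is large, a common remedy is to select $m$ anchors, build a graph on the anchors observed in each view, and fuse the graphs (Guo & Ye, 2019; Wang et al., 2022). The basic statistical question is how the error depends on $m$, the view count $V$, and the missing rates.

The analysis of SCoGF (Anonymous, 2026) addresses this question for clusters with separated supports. Its Theorems 5.2 and 5.3 give spectral stability and a normalized-cut bound, and they leave three gaps.

The first is the *view budget*. It is proportional to $s_{\min}^{-4}$, where $s_{\min}$ is the least row mean of the population anchor graph. The graphs are row-normalized, so at a fixed missing rate $s_{\min}=O(1/m)$ and the budget is at least of order $m^4$. The second is the *conclusion*. It concerns an idealized partition, and its remainder persists even when $m=N$. The third is *optimality*, since there is no lower bound. Explicit sample complexity is left open in Appendix E of that paper.

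We propose GiCoF, which retains masked graphs and their uniform average but does not need the average to approximate a population matrix. It needs only one large connected component in each cluster. Such a component can exist even when the graph of every single view is fragmented. Our contributions are the following.

- **The minimax error.** For conditionally independent views, we determine the optimal misclustering rate, including its constant when it stays bounded away from zero and its exponent when it vanishes (Theorem 5.1). The number of views may be fixed or growing. Missingness may depend on the cluster and on the missing value itself.
- **A joint anchor and view budget.** We locate the threshold for nontrivial clustering and show that anchors and views trade off through their product (Corollary 5.2).
- **Exact recovery with dependent views.** Under the data and missingness assumptions of SCoGF, we prove that the actual output of GiCoF is exact, without eigengap assumptions or a minimum number of views (Theorem 5.3).

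## 2 Related Work

**Incomplete multi-view clustering.** SCoGF is the closest work. We take from it the separated-support model and the pipeline of masked anchor graphs, uniform averaging, and extension. Wang et al. (2019) use spectral perturbation to guide fusion. Recovery guarantees are available for multilayer block models with missing nodes (Braun et al., 2021) and for mixtures observed in patches (Zheng et al., 2024). Even (2026) finds statistical and low-degree thresholds, up to logarithmic factors, for Gaussian mixtures with missing entries, including a connectivity obstruction caused by the masks. These results rely on block or mean structure, whereas our clusters have arbitrary shapes.

**Connectivity and random graphs.** Clustering by components of a neighborhood graph is classical (see Maier et al., 2009). Blum & Mitchell (1998) describe two-view learning through components of a bipartite graph. Giant components have been determined for multipartite configuration models (Gamarnik & Misra, 2015) and intersection graphs with communities (van der Hofstad et al., 2022). We adapt the exploration method of Janson & Luczak (2009). Our problem requires the worst case over all geometries, allows blocks of linear size and unboundedly many views, and calls for a converse against all estimators.

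**Missing mass.** The function $\varphi$ below is the missing-mass bound of Berend & Kontorovich (2012). Our hard instances use the shape of their extremal laws, with one heavy atom and many equal light atoms. We pass to packing numbers by the random-order proof of the Caro–Wei inequality (Alon & Spencer, 2016). Maurer (2022) studies concentration of the missing mass in metric spaces.

Table 1 (Appendix B) compares our guarantees with those for SCoGF.

## 3 Problem Formulation

**Setup and notation.** There are $N$ i.i.d. samples, $K\ge2$ clusters, and $V$ views. Sample $i$ has a hidden label $y_i$ with $\mathbb P(y_i=k)=\pi_k$. We observe $Z_i=(Z_i^1,\dots,Z_i^V)$, where $Z_i^v\in\mathbb R^{d_v}\cup\{*\}$ and $*$ denotes a missing view. The view-$v$ features of cluster $k$ lie in a closed set $\mathcal X_{kv}$.

We write $p_v=1-\eta_v>0$ for the observation rate and $\bar\rho=V^{-1}\sum_vp_v^2$. For a nonnegative vector $a$, let $|a|=\sum_va_v$. Vector inequalities are coordinatewise.

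**Anchors and error.** The anchors are samples $1,\dots,m$, which is equivalent to a uniform draw. An *$m$-anchor method* computes each label $\hat y_i$ from $i$, $Z_i$, the anchors, and shared independent randomness. Its computation is unrestricted. For $m=N$, every clustering method has this form. The error is

$$\operatorname{err}=\min_{\sigma}\frac1N\sum_{i=1}^N\mathbf 1\{\sigma(\hat y_i)\ne y_i\},$$

where $\sigma$ ranges over permutations of the labels.

## 4 The GiCoF Algorithm

Let $d(i,j)$ be the least distance between samples $i$ and $j$ over the views that observe both, with $d(i,j)=\infty$ if there is no such view. Anchors with no observed view are discarded.

**Algorithm 1 (GiCoF with radius $r$).**

1. **Masked anchor graphs.** Set $S^{(v)}_{ij}=1$ if anchors $i,j$ are both observed in view $v$ and $\|Z_i^v-Z_j^v\|<r$. Set all other entries to zero.
2. **Aggregation.** Form $\mathbf G=V^{-1}\sum_v\mathbf S^{(v)}$. Keep its $K$ largest connected components, or all of them if there are fewer, and give them distinct labels.
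3. **Extension.** Give each sample the label of its $d$-nearest retained anchor if that distance is less than $r$. Otherwise give it an independent uniform label.

The *radius-free* version uses the largest $r\in(0,\infty]$ for which $\mathbf G$ has at least $K$ components, and $r=\infty$ if there is none.

**Spectral interpretation.** Let $\mathbf D$ be the degree matrix of $\mathbf G$. The leading eigenspace of $\mathbf D^{-1/2}\mathbf G\mathbf D^{-1/2}$ is spanned by the vectors $\mathbf D^{1/2}\mathbf 1_C$, one for each component $C$. With few anchors its dimension can be of order $m$, so eigenvalues alone do not select $K$ directions. Stage 2 selects them by support size.

**Complexity.** The cost is $O(Nm\sum_vd_v)$, plus $O(m^2\log m)$ if the radius is selected from the data.

## 5 Theoretical Analysis

We prove the minimax rate (Theorem 5.1), derive the anchor budgets (Corollary 5.2), and then treat dependent views (Theorem 5.3). The proofs are in Appendix A.

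**Assumption 1 (Separation).** For every $v$ and all $k\ne l$, $\operatorname{dist}(\mathcal X_{kv},\mathcal X_{lv})\ge\Delta>0$.

**Assumption 2 (Independent views of bounded complexity).**

- (i) Every $\pi_k$ is at least $\pi_0$, where $0<\pi_0\le1/K$.
- (ii) Given $y_i$, the variables $Z_i^1,\dots,Z_i^V$ are independent, and $\mathbb P(Z_i^v\ne *\mid y_i)\ge p_v$.
- (iii) Any subset of $\mathcal X_{kv}$ whose points are pairwise at distance at least $\Delta$ has at most $\pi_kM_v$ elements.

For clusters of diameter at most $\mathsf D$, one may take $M_v=(1+2\mathsf D/\Delta)^{d_v}/\pi_0$. The supports may be disconnected, and densities need not exist.

Define

$$\varphi(t)=\begin{cases}e^{-t},&0\le t\le1,\\ 1/(et),&t\ge1,\end{cases}\qquad \ell_v(\xi)=-\log\Big(1-p_v+p_v\,\varphi\Big(\frac{mp_v\xi}{M_v}\Big)\Big).$$

Set $h_v(s)=\ell_v(1-e^{-s})$ for $s\ge0$ and $h_v(s)=0$ for $s<0$. The exponent is

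$$L=\max\big\{|a|:\ 0\le a_v\le h_v(|a|-a_v)\ \text{ for all }v\big\}.\tag{1}$$

Informally, $e^{-a_v}$ is the worst-case probability that view $v$ fails to join a sample to the large component of its cluster. An anchor helps in view $v$ if one of its other views joins it to that component, which explains the argument $|a|-a_v$.

Put $\beta_v=mp_v^2/M_v$ and $\Lambda=\sum_v\ell_v(1)$. **In Theorem 5.1 and Corollary 5.2, $m\to\infty$ with $K$ and $\pi_0$ fixed and $\max_v\beta_v\le A$ for an arbitrary constant $A$.** The parameters $N\ge m$, $V$, $d_v$, $p_v$, and $M_v$ may otherwise vary freely. When applying an upper bound, one can always enforce $\beta_v\le A$ by enlarging $M_v$.

**Theorem 5.1 (Minimax end-to-end error).** *Let $\mathcal P$ be the class of laws satisfying Assumptions 1 and 2.*

*(a) If $L=o(m)$, then GiCoF with radius $\Delta$ satisfies*

$$\sup_{\mathcal P}\mathbb E\operatorname{err}\le\Big(1-\frac1K\Big)e^{-L+o(1+L)}.$$

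*(b) If $1+L=o(\min\{m,M_1,\dots,M_V\})$, then*

$$\inf_{m\text{-anchor methods}}\ \sup_{\mathcal P}\mathbb E\operatorname{err}\ge\Big(1-\frac1K\Big)e^{-L-o(1+L)}.$$

*This holds already for balanced clusters with views missing completely at random.*

For bounded $L$, the two bounds have ratio tending to one. With $m=N$, part (b) applies to every estimator, including SCoGF.

**Corollary 5.2 (Anchor and view budgets).** *Work under Assumptions 1 and 2.*

*(a) Threshold. Fix $V$, the $p_v$, and the ratios $m/M_v$. The minimax error converges to $(1-1/K)e^{-L}$. This is below $1-1/K$ if and only if*

$$\sum_{v=1}^V\frac{\beta_v}{1+\beta_v}>1.\tag{2}$$

*When $\eta_v=\eta$ and $M_v=M$ for all $v$, the condition is $m(V-1)(1-\eta)^2>M$.*

*(b) Exponent. If $\Lambda\to\infty$, then $L\sim\Lambda$. In particular, suppose that $\eta_v=\eta$, $M_v=M$, $m(1-\eta)/M\to0$, and $mV\bar\rho/M\to\infty$. Then*

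$$L\sim mV\bar\rho/M.$$

*(c) Exact recovery. If $\Lambda\ge(1+c)\log N$ for a constant $c>0$, radius-free GiCoF has $\operatorname{err}=0$ with probability tending to one.*

In the regime of (b), and within the range of Theorem 5.1, error $\delta$ therefore requires $(1+o(1))M\log(1/\delta)/(V\bar\rho)$ anchors, and this many suffice. This can be far fewer than are needed to cover any single view.

The last result drops independence between views.

**Assumption 3 (Connected clusters).** The masks are independent of each other and of the data, and view $v$ is observed with probability $p_v$. Each $\mathcal X_{kv}$ is connected and is partitioned into cells of diameter at most $\Delta/3$. Each cell contains the view-$v$ feature of a sample, before masking, with probability at least $1/M$.

Assumptions 1(i)–(iv) and 2 of Anonymous (2026) imply our Assumptions 1 and 3 with $M=\max_v(3C_{\rm cov}/\Delta)^{d_v}/(\pi_{\min}f_{\min})$. Here $C_{\rm cov}$ is their regularity constant, $f_{\min}$ is their lower density bound, and $\pi_{\min}=\min_k\pi_k$.

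**Theorem 5.3 (Exact recovery with dependent views).** *Suppose Assumptions 1 and 3 hold. Let $p_-=\min_vp_v$, $p_+=\max_vp_v$, and $\iota\in(0,1)$. With probability at least $1-\iota$, radius-free GiCoF correctly clusters*

*(a) every sample that has an observed view, for any $N\ge m$ and $V\ge1$, provided that*

$$m\ge\max\Big\{\frac{M}{p_-},\frac1{\pi_{\min}p_-p_+}\Big\}\log\frac{2MV}{\iota};$$

*(b) all $N$ samples, provided that*

$$m\ge8M\log\frac{4M}\iota\qquad\text{and}\qquad\sum_vp_v\min\Big\{1,\frac{mp_v}{M}\Big\}\ge20\log\frac{2N}\iota .$$

An exact partition has zero normalized cut in any graph without edges between clusters, as the full-sample consensus graph is taken to be in the analysis of SCoGF. For the output of GiCoF, both remainder terms of that paper's Theorem 5.3 therefore disappear. Part (a) is a classical covering argument. Part (b) also applies when most cells of every view contain no observed anchor.

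## 6 Conclusion

For separated clusters and conditionally independent views, the optimal error of anchor-based clustering is given by equation 1, and one pass of masked graph fusion attains it. This replaces separate sufficient budgets for anchors and views with one joint budget that is both necessary and sufficient. For connected clusters, the same algorithm is exact under arbitrary dependence between views. Appendix C discusses limitations.

## A Proofs

### A.1 Notation and facts used in the proofs

Two values in a view are *adjacent* if both are observed and their distance is less than $\Delta$. Two samples are adjacent if they are adjacent in some view. By Assumption 1, adjacent samples have the same label. We prove asymptotic statements along arbitrary sequences of admissible parameters and laws, so they hold uniformly.

Direct differentiation shows that $\varphi(t)\ge e^{-t}$, that $t\varphi(t)$ is nondecreasing, and that $r\mapsto\varphi(1/r)$ is concave and nondecreasing. Also,

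$$\varphi(t\xi)=\max_{0\le c\le t}\frac ct\,e^{-c\xi},\qquad\text{attained at }c=\min\{t,1/\xi\}.\tag{3}$$

Maxima and sums of log-convex functions are log-convex. Hence $\ell_v$ is concave and increasing, with $\ell_v(0)=0$ and $\ell_v'(0)=\beta_v$. For $0<s\le\infty$ and $x\le s$, it follows that

$$h_v(s)\le\beta_v(1-e^{-s}),\qquad h_v(x)\ge\frac{1-e^{-x}}{1-e^{-s}}\,h_v(s).\tag{4}$$

In particular, $\ell_v(1)\le A$ and $L\le\Lambda$.

Besides elementary tail and martingale inequalities, we use two standard results.

- *Efron–Stein* (Boucheron et al., 2013, Theorem 3.1). If $f$ is a function of independent variables and $f_i$ does not depend on the $i$th, then $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$.
- *Sampling without replacement* (Hoeffding, 1963, Theorem 4). The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.

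### A.2 Auxiliary results

For $|\varepsilon|<1/2$, define

$$L(\varepsilon)=\max\big\{|a|:\ 0\le a_v\le(1+\varepsilon)\,h_v(\varepsilon+|a|-a_v)\ \text{ for all }v\big\}.$$

This is nondecreasing in $\varepsilon$, and $L(0)=L$. A maximizer meets every upper constraint with equality, because raising a slack coordinate only relaxes the other constraints.

**Lemma A.1 (Stability of the exponent).** *For each $\gamma\in(0,1)$ there is $\varepsilon_0(\gamma,A)>0$ such that $L(-\varepsilon)\ge(1-\gamma)L(\varepsilon)-\gamma$ whenever $0<\varepsilon\le\varepsilon_0$.*

*Proof.* We may assume $L(\varepsilon)>\gamma$. Let $a$ be a maximizer, and put $\lambda=1-\gamma$ and $s_v=\varepsilon+|a|-a_v$. By (4), $a_v\le2As_v$, so $s_v\ge s_0:=\gamma/(1+2A)$.

The function $(1-e^{-\lambda s})/(1-e^{-s})$ is continuous, exceeds $\lambda$, and tends to $1$ at infinity. Its infimum on $[s_0,\infty)$ therefore exceeds $\lambda$. For small enough $\varepsilon$, depending only on $\gamma$ and $A$,

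$$(1-\varepsilon)\frac{1-e^{-(\lambda s-2\varepsilon)}}{1-e^{-s}}\ge\lambda(1+\varepsilon)\qquad\text{for all }s\ge s_0.$$

Since $-\varepsilon+\lambda(|a|-a_v)\ge\lambda s_v-2\varepsilon$, inequality (4) shows that $\lambda a$ is feasible for $L(-\varepsilon)$. □

**Lemma A.2 (Coverage).** *Under Assumption 2, fix a set $\mathcal V$ of views and draw $s\ge3$ samples from cluster $k$. Let $U$ be the conditional probability that a further sample from cluster $k$ is adjacent to none of them in any view of $\mathcal V$. Put $u=\exp\big(-\sum_{v\in\mathcal V}\ell_v(s/(\pi_km))\big)$. Then*

$$\mathbb EU\le u,\qquad\mathbb E(U-u)_+\le4\sqrt{(\log s)/s}.$$

*Proof.* **Step 1 (mean).** Fix $v$ and put $J=\pi_kM_v$. Let $\mu$ be a nonzero subprobability measure on $\mathcal X_{kv}$ with mass $|\mu|$. Let $b(x)$ be the $\mu$-measure of the points adjacent to $x$.

Take a Poisson process of pairs $(x,\tau)$ with intensity $\mu\otimes d\tau$ on $\tau\ge0$. Keep each point that arrives before all its neighbors. The kept points are pairwise nonadjacent, so there are at most $J$. Their expected number is $\iint e^{-\tau b}\,d\tau\,d\mu$. Thus $\int b^{-1}d\mu\le J$. Jensen's inequality for $r\mapsto\varphi(1/r)$ gives

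$$\int(1-b)^s\,d\mu\le\int\varphi(sb)\,d\mu\le|\mu|\,\varphi(s|\mu|/J).\tag{5}$$

Let $\nu$ be the law of $Z^v$ in cluster $k$, restricted to observed values. Let $Q_v$ be the $\nu$-measure of the set *covered* by the draws, that is, adjacent to at least one of them. Since $|\nu|\ge p_v$ and $p(1-\varphi(sp/J))$ increases in $p$, (5) yields

$$\mathbb EQ_v\ge q_v:=p_v\big(1-\varphi(sp_v/J)\big).$$

The $Q_v$ are independent, $U=\prod_v(1-Q_v)$, and $u=\prod_v(1-q_v)$. This proves the first bound.

**Step 2 (truncation).** Let $H$ be the set of points whose neighborhood has $\nu$-measure above $(\log s)/s$. Let $Q^H$ be the measure of the covered part of $H$. Let $Q^0$ be the measure of the part of $H^c$ covered by draws that lie in $H^c$. Put $Q_v'=Q^H+Q^0\le Q_v$.

We have $\mathbb E(\nu(H)-Q^H)\le\nu(H)/s$. Apply (5) to $\nu|_{H^c}$ and use the monotonicity of $t\varphi(t)$ to obtain

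$$\mathbb EQ'_v\ge(1-1/s)\big(\nu(H)+\mathbb EQ^0\big)\ge(1-1/s)q_v.$$

Moreover, $\operatorname{Var}Q^H\le\nu(H)/s\le2\mathbb EQ^H/s$. Deleting one draw lowers $Q^0$ by at most $(\log s)/s$, and these decrements sum to at most $Q^0$. Efron–Stein gives $\operatorname{Var}Q^0\le\frac{\log s}s\mathbb EQ^0$. Hence $\operatorname{Var}Q_v'\le\frac{4\log s}s\mathbb EQ_v'$.

**Step 3 (product).** For numbers $x_v\in[0,1]$,

$$\sum_vx_v\prod_{w\ne v}(1-x_w)\le1,\tag{6}$$

because the sum is the probability of exactly one success in independent trials.

Put $U'=\prod_v(1-Q_v')\ge U$. Efron–Stein and (6), with $x_v=\mathbb EQ_v'$, give

$$\operatorname{Var}U'\le\sum_v\operatorname{Var}(Q_v')\prod_{w\ne v}\mathbb E(1-Q_w')^2\le\frac{4\log s}s.$$

By (6), the derivative of $\prod_v(1-\lambda q_v)$ in $\lambda$ has absolute value at most $1/\lambda$. Thus $\mathbb EU'\le u+2/s$, and the second bound follows. □

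The *join* of several partitions is the finest partition that all of them refine. We call its blocks *components*.

**Lemma A.3 (Join of random partitions).** *Fix $W\ge2$, $a\in(0,\infty)^W$, and constants $u_w<e^{-a_w}$. Let $\Pi_1,\dots,\Pi_W$ be independent exchangeable partitions of $n$ samples. Put*

$$g_w(z)=\frac1n\sum_iz^{|\Pi_w(i)|-1},$$

*where $\Pi_w(i)$ is the block containing $i$. Suppose $g_w(e^{-(|a|-a_w)})\le u_w+o_P(1)$ for every $w$. Then the largest component of the join has size at least $(1-e^{-|a|}-o_P(1))n$, and the second largest has size $o_P(n)$.*

*Proof.* Condition on the block sizes. It suffices to treat deterministic sequences of sizes satisfying the hypothesis. Passing to a subsequence, assume that the fraction of samples in size-$j$ blocks of $\Pi_w$ converges to $\theta_{wj}$ for all $w,j$. For $s>0$ and $b\in(0,\infty)^W$, put

$$\psi_w(s)=-\log\sum_{j\ge1}\theta_{wj}e^{-(j-1)s},\qquad H_w(b)=\psi_w(|b|-b_w).$$

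Each $\psi_w$ is either identically infinite, or finite, nonnegative, concave, and nondecreasing. The hypothesis gives $H_w(a)>a_w$, so $\psi_w(s)>0$ for all $s>0$. The map $H$ is monotone, and $H(\lambda b)\ge\lambda H(b)$ for $0<\lambda\le1$.

**Step 1 (comparison).** Suppose $b\in(0,\infty)^W$ satisfies $b\ge H(b)$. We claim:

- (i) $b\ge a$;
- (ii) no $b'\in(0,\infty)^W$ with $b'\ge b$ and $b'\ne b$ satisfies $b'\le H(b')$.

For (i), suppose $\lambda=\min_wb_w/a_w<1$. Then $b_w\ge H_w(\lambda a)\ge\lambda H_w(a)>\lambda a_w$ for every $w$, a contradiction.

For (ii), let $\lambda=\min_wb_w/b_w'<1$. At any minimizing coordinate,

$$\lambda b_w'=b_w\ge H_w(b)\ge H_w(\lambda b')\ge\lambda H_w(b')\ge\lambda b_w'.$$

All these inequalities are equalities. By concavity, $\psi_w$ is then linear through the origin on $(0,|b'|-b_w']$, with positive slope. The equality $H_w(b)=H_w(\lambda b')$ now forces $b=\lambda b'$. So every coordinate is minimizing, and $H(\kappa b')=\kappa b'$ for all $\kappa\in(0,1]$. For small $\kappa$ this contradicts (i).

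**Step 2 (exploration).** Represent each $\Pi_w$ by $n$ slots grouped into fixed blocks. Independent uniform bijections assign the samples to the slots. Each step reveals one sample and its $W$ slots. A block is *touched* once one of its slots has been revealed.

If a touched block has an unrevealed slot, choose such a slot by a fixed rule and reveal its sample. The step has *type $w$* if the chosen slot belongs to $\Pi_w$. Otherwise a component has just been finished, and we reveal a uniform remaining sample in a step of *type $0$*. In a step whose type is not $w$, the slot revealed in $\Pi_w$ is uniform among its remaining slots.

For $0\le w\le W$, let $b_w(t)$ be the sum of $\log\frac{n-i}{n-i-1}$ over those $i<t$ for which step $i+1$ has type $w$. Then

$$\sum_{w=0}^Wb_w(t)=\tau(t):=-\log(1-t/n).$$

For $w\ge1$, put $s_w=\tau-b_w$ and let $F_w(t)$ count the slots in untouched blocks of $\Pi_w$. Always $F_w(t)\le n-t$, with equality whenever a component is finished.

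We claim that for every $\delta>0$, uniformly over $t\le(1-\delta)n$ with $s_w(t)\ge\delta$,

$$F_w(t)/n=e^{-s_w(t)-\psi_w(s_w(t))}+o_P(1).\tag{7}$$

Let $N_j(t)$ count the untouched blocks of size $j$ in $\Pi_w$. It is unchanged in a step of type $w$. In any other step it drops by one with probability $jN_j(t)/(n-t)$. Dividing $N_j(t)$ by the product of the factors $1-j/(n-i)$ over those other steps therefore gives a martingale.

For fixed $j$ and $t\le(1-\delta)n$, this product is $e^{-js_w(t)}(1+o(1))$ and the martingale has bounded increments. Doob's inequality yields $jN_j(t)/n=\theta_{wj}e^{-js_w(t)}+o_P(1)$, uniformly in $t$.

Let $F^{>J}(t)$ be the contribution of blocks larger than $J$. Since $1-j/(n-t)\le(1-1/(n-t))^J$ for $j>J$, the process $F^{>J}(t)e^{Js_w(t)}$ is a nonnegative supermartingale. With probability at least $1-1/J$ it never exceeds $Jn$. On that event, $F^{>J}(t)/n\le Je^{-J\delta}$ whenever $s_w(t)\ge\delta$. Letting $J\to\infty$ proves (7).

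**Step 3 (existence).** Realize the processes on one probability space and pass to a subsequence along which (7) holds almost surely for all $\delta$.

Consider times $t_n$ for which $t_n/n$ converges in $(0,1)$ and each $b_w(t_n)$ converges to some $b_w$. Write $b=(b_1,\dots,b_W)$. Comparing (7) with $(n-t)/n=e^{-s_w-b_w}$ gives, whenever the limit $s_w$ is positive,

$$b_w\le\psi_w(s_w),\quad\text{with equality if components finish at the times }t_n.\tag{8}$$

At finishing times, $b_w=0$ would give $s_w=\tau>0$ and hence $b_w=\psi_w(\tau)>0$. So every $b_w$ is positive, and then so is every $s_w$. Thus $b_w=\psi_w(s_w)\ge H_w(b)$, and (i) gives $\tau\ge|a|$.

Put $\theta=1-e^{-|a|}$. We have shown that the rescaled finishing times have no limit point in $(0,\theta)$. The component in progress at time $\theta n/2$ therefore starts at time $o(n)$ and ends at a time $t_n\ge(\theta-o(1))n$.

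**Step 4 (uniqueness).** Suppose that the next component has size at least $\delta n$ along a subsequence. Put $t_n'=t_n+\lfloor\delta n/2\rfloor$. Only $o(n)$ steps before $t_n'$ have type $0$, so $b_0(t_n')\to0$. By (8), subsequential limits $b$ at $t_n$ and $b'$ at $t_n'$ satisfy

$$b\ge H(b),\qquad b'\le H(b'),\qquad b'\ge b,\qquad b'\ne b.$$

This contradicts (ii). Hence the next component has size $o_P(n)$.

That component starts from a uniform remaining sample. If some remaining component has size at least $\delta n$, it is chosen with conditional probability at least $\delta$. The probability that such a component remains therefore tends to zero. □

**Proposition A.4 (One giant component per cluster).** *Work under Assumption 2. Fix $0<\varepsilon\le1/8$ and $x>0$, and suppose that $L(-2\varepsilon)$ is bounded and at least $x+\varepsilon$. Consider the adjacency graph on $n\ge(1-\varepsilon)\pi_km$ samples from cluster $k$. Its largest component has size at least $(1-e^{-x}-o_P(1))n$, and its second largest has size $o_P(n)$.*

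*Proof.* **Grouping the views.** Let $a$ be a maximizer for $L(-2\varepsilon)$. Whenever $a_v>0$, we have $|a|-a_v>2\varepsilon$.

Make each view with $a_v\ge\varepsilon/2$ its own group. Pack the other views greedily into groups of total weight between $\varepsilon/2$ and $\varepsilon$. The leftover views have total weight below $\varepsilon/2$. Reset their weights to zero and add them to any group.

The number $W$ of groups is bounded. It is at least two, since $|a|-a_v>2\varepsilon$ for each view of positive weight. Pass to a subsequence on which $W$ is constant and the group weights converge to $\bar a\in(0,\infty)^W$. Then $|\bar a|\ge x$.

For large $m$, each view $v$ of positive weight in group $w$ satisfies $|\bar a|-\bar a_w\ge|a|-a_v-2\varepsilon$. Hence

$$\sum_{v\in\text{group }w}h_v(|\bar a|-\bar a_w)\ge\frac{\bar a_w-o(1)}{1-2\varepsilon}.\tag{9}$$

Let $\Pi_w$ be the partition into components of the graph formed by the views in group $w$. These partitions are independent and exchangeable. Their join is the component partition of the full graph.

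**Checking Lemma A.3.** Put $z=e^{-(|\bar a|-\bar a_w)}$. Select each sample independently with probability $1-z$, obtaining a set $S$. Let $T$ be the fraction of the $n$ samples that lie outside $S$ and have no neighbor in $S$ through group $w$.

Given $S$ and its features, $nT$ is binomial with parameters $n-|S|$ and $U$, where $U$ is as in Lemma A.2. Also $|S|/(\pi_km)\ge(1-\varepsilon-o_P(1))(1-z)$. Lemma A.2, concavity of $\ell_v$, and (9) give

$$T\le zu_w+o_P(1),\qquad u_w:=\exp\Big(-\frac{1-\varepsilon}{1-2\varepsilon}\,\bar a_w\Big)<e^{-\bar a_w}.$$

On the other hand, with degrees taken in the graph of group $w$,

$$\mathbb E[T\mid\text{samples}]=\frac1n\sum_iz^{1+\deg(i)}\ge zg_w(z).$$

Jensen's inequality gives $z\,\mathbb E(g_w(z)-u_w)_+\le\mathbb E(T-zu_w)_+\to0$. Lemma A.3 applies. □

### A.3 Proof of Theorem 5.1(a)

Pass to a subsequence on which $L\to L_\infty\in[0,\infty]$. Averaging over permutations shows that $\operatorname{err}\le1-1/K$ always. This settles $L_\infty=0$.

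**Case $0<L_\infty<\infty$.** Fix $0<x<L_\infty$. By Lemma A.1, there is $\varepsilon>0$ such that eventually $L(-2\varepsilon)\ge x+\varepsilon$. With probability tending to one, each cluster has at least $(1-\varepsilon)\pi_km$ anchors. By Proposition A.4, GiCoF then retains exactly one giant component from each cluster, with probability tending to one. By exchangeability, an anchor lies in a retained component with probability at least $1-e^{-x}-o(1)$.

For a non-anchor sample, apply Proposition A.4 again to the anchors of its cluster together with that sample. It lies in the giant of the enlarged graph with probability at least $1-e^{-x}-o(1)$. By uniqueness, this giant contains the anchor giant with probability tending to one. The added sample can be connected to a component of the anchor graph only by being adjacent to it, so it receives that component's label.

Every remaining sample receives a uniform label. Thus $\mathbb E\operatorname{err}\le(1-1/K)e^{-x}+o(1)$. Now let $x\uparrow L_\infty$.

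**Case $L_\infty=\infty$.** Then $\Lambda\to\infty$. Fix $0<\gamma<\pi_0/4$ and a large constant $C$. Call a set of views a *batch* if its values $\ell_v(1)$ sum to a number in $[C,C+A]$.

By (4), for large $C$ the vector $a_v=\ell_v(1)/2$ is feasible for $L(-1/4)$ computed within a batch. Take also $C/2\ge\log(2/\gamma)+1/8$, and apply Proposition A.4 with $\varepsilon=1/8$. On any $n\ge(7/8)\pi_km$ anchors from cluster $k$, one batch connects a fraction $1-\gamma$ of them, except with probability at most $\delta_m$. Here $\delta_m\to0$ uniformly over batches.

Choose $B=\lfloor\gamma\Lambda/(C+A)\rfloor$ disjoint batches. Except with probability $e^{-\Omega(m)}$, every cluster has at least $(1-\gamma)\pi_km$ anchors. Given the labels, the batches are independent. Except with further probability $K\delta_m^B$, each cluster therefore has a connected set $C_k$ containing a fraction $1-\gamma$ of its anchors. Choose $C_k$ using only the labels and these batches.

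We have $|C_k|\ge(1-\gamma)^2\pi_km>\gamma m$, and at most $\gamma m$ anchors lie outside these sets. So GiCoF retains the components containing them.

The unused views satisfy $\sum_v\ell_v(1)\ge(1-\gamma)\Lambda$. Given the labels, they are independent of the sets $C_k$. By Lemma A.2 and concavity, a given sample from cluster $k$ outside $C_k$ has no neighbor in $C_k$ with conditional probability at most

$$e^{-(1-\gamma)^3\Lambda}.\tag{10}$$

Consequently,

$$\mathbb E\operatorname{err}\le e^{-(1-\gamma)^3L}+e^{-\Omega(m)}+K\delta_m^B.$$

The last two terms are $e^{-\omega(L)}$. Letting $\gamma\downarrow0$ completes the proof. □

### A.4 Proof of Theorem 5.1(b)

Fix $0<\gamma\le1/(16K)$. By Lemma A.1, choose $0<\varepsilon\le\gamma$ with $L(\varepsilon)\le(L+\gamma)/(1-\gamma)$. Let $a$ be a maximizer for $L(\varepsilon)$. Constants below may depend on $\gamma$ and $\varepsilon$.

**Step 1 (the prior).** Put

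$$n=\frac{(1+\varepsilon/2)m}K,\qquad J_v=\Big\lfloor\frac{M_v}K\Big\rfloor-1,\qquad t_v=\frac{np_v}{J_v},$$

$$\xi_v=1-e^{-(\varepsilon+|a|-a_v)},\qquad c_v=\min\{t_v,1/\xi_v\}.$$

The clusters are balanced and the views are conditionally independent. In view $v$, each cluster gives mass $1-p_v$ to $*$, mass $c_v/n$ to each of $J_v$ *light* atoms, and the remaining mass to one *heavy* atom.

Place the $K(J_v+1)$ atoms on fixed points at pairwise distance at least $\Delta$, using a uniform bijection chosen independently for each view. Every resulting law belongs to $\mathcal P$.

For large $m$, we have $t_v\le(1+\varepsilon)mp_v/M_v$ for all $v$. By (3), concavity, and equality in the constraints defining $L(\varepsilon)$,

$$1-p_v+\frac{J_vc_v}n\,e^{-c_v\xi_v}=1-p_v+p_v\varphi(t_v\xi_v)\ge e^{-(1+\varepsilon)\ell_v(\xi_v)}=e^{-a_v}.\tag{11}$$

Consider the following prediction problem. A learner receives a Poisson training set with mean $n$ samples per cluster. Each training sample is independently *marked* with probability $\kappa=1-e^{-\varepsilon/4}$, and the labels of marked samples are disclosed. The learner must predict the label $Y$ of an independent test sample.

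**Step 2 (reduction to prediction).** Suppose an $m$-anchor method has expected error $\varrho$ under the prior. We construct a learner whose error is at most

$$(1+\gamma)(1+16K\gamma)\varrho+e^{-\Omega(m)}.\tag{12}$$

Except with probability $e^{-\Omega(m)}$, there are at least $m$ unmarked and $s=\lfloor\varepsilon m/8\rfloor$ marked samples. Choose distinct uniform indices $I,I_1,\dots,I_s$ in $\{1,\dots,N\}$. Put the test sample at $I$, marked samples at the $I_j$, and unmarked samples at the remaining anchor positions.

The learner can compute the method's labels at the chosen indices. It selects the permutation $\hat\sigma$ with fewest errors on the $I_j$ and predicts $\hat\sigma(\hat y_I)$. For the analysis, fill the other positions with fresh samples. Given the law, this produces an i.i.d. data set that is independent of the chosen indices.

Write $\operatorname{err}_\sigma$ for the error on this data set under permutation $\sigma$. By Hoeffding's inequality, except with probability $e^{-\Omega(m)}$, every cluster has at least $3N/(4K)$ members and $\operatorname{err}_{\hat\sigma}\le\operatorname{err}+2\gamma$.

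If $\operatorname{err}\le1/(8K)$, both $\hat\sigma$ and the optimal permutation are correct on a majority of every cluster, so they coincide. Otherwise $\operatorname{err}_{\hat\sigma}\le(1+16K\gamma)\operatorname{err}$. Finally, $I$ is uniform outside the $I_j$ and $N/(N-s)\le1+\gamma$. This proves (12).

**Step 3 (components without labels).** Join two samples when they share an atom. Let $E$ be the event that the component of the test sample contains no marked sample and no heavy atom.

Explore this component one atom at a time. Compare it with a branching process in which a light atom of view $v$ has $\operatorname{Poisson}(c_v)$ child samples, each with an independent mark and independent values in the other views. The actual exploration is obtained by deleting children that contain a previously processed atom and by never processing an atom twice. Hence $\mathbb P(E)$ is at least the probability that the branching process meets no mark and no heavy atom.

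We show by induction on depth that a view-$v$ value leads to neither, up to that depth, with probability at least $e^{-a_v}$. At depth zero this follows from (11). By the induction hypothesis, a child is unmarked and leads to neither with probability at least

$$e^{-\varepsilon/4}\prod_{w\ne v}e^{-a_w}\ge1-\xi_v.$$

The inductive step is then (11). Therefore $\mathbb P(E)\ge e^{-|a|}$.

Let $\mathcal S$ be the set of atoms in the component. For any set of atoms, let $\mu(\cdot)$ denote the intensity of training samples that contain at least one of them.

Exposing the unmarked samples first gives $\mathbb P(E,\ \mu(\mathcal S)>R)\le e^{-\kappa R}$. Exposing the marks last gives the same bound for the event that $E$ holds and the component has more than $R$ training samples.

Take $R=C(1+L)$ with $C$ a large constant. Let $E'$ be the event that $E$ holds, $\mu(\mathcal S)\le R$, and the component has at most $R$ training samples. Since $|a|\le2(1+L)$,

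$$\mathbb P(E')\ge(1-\gamma)e^{-|a|}.\tag{13}$$

**Step 4 (information in the remaining samples).** On $E'$, let $T$ be the shape of the component. It records the test sample, the masks, and which samples share atoms in which views, but no labels or atom identities. Let $r_v$ be its number of atoms in view $v$. Let $\mathcal D$ consist of the other training samples, with their marks, labels, and atom identities.

The law of $(\mathbf 1_{E'},T)$ does not depend on $Y$. The atoms in $T$ are distinct from those in $\mathcal D$, and the locations of all these atoms form a uniform injection in each view. So on $E'$, the learner's input is conditionally independent of $Y$ given $(T,\mathcal D)$.

Given $Y=k$ and $T$, the set $\mathcal S$ consists of $r_v$ uniformly chosen light atoms of cluster $k$ in each view, independently across views. Given also $\mathcal S$, the process $\mathcal D$ is Poisson conditioned to avoid $\mathcal S$. Relative to the unconditioned Poisson law $\mathbb P_0$, the density of $\mathcal D$ given $Y=k$ and $T$ is therefore

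$$f_k(\mathcal D)=\mathbb E_{\mathcal S}\big[e^{\mu(\mathcal S)}\mathbf 1\{\mathcal D\text{ avoids }\mathcal S\}\big].$$

Any prediction is wrong for $K-1$ of the $K$ labels. Thus every learner has error at least

$$\Big(1-\frac1K\Big)\,\mathbb P(E')\,\inf_T\mathbb E_0\min_kf_k,\tag{14}$$

where the infimum is over shapes allowed by $E'$. Under $\mathbb P_0$ the $f_k$ are i.i.d. with mean one, since $f_k$ depends only on cluster $k$.

We now bound their second moment. We have $r_v\le R+1$ and

$$\mu(\mathcal S)=n\Big(1-\prod_v(1-r_vc_v/n)\Big)\le R=o(n).$$

Hence $\sum_vr_vc_v\le-n\log(1-R/n)\le2R$.

Let $\mathcal S'$ be an independent copy of $\mathcal S$, and use a subscript $v$ for the atoms in view $v$. Then

$$\mathbb E_0f_k^2=\mathbb E\exp\big(\mu(\mathcal S)+\mu(\mathcal S')-\mu(\mathcal S\cup\mathcal S')\big).$$

The exponent is the intensity of samples meeting both sets. Such a sample meets them in one common atom or in two different views. The exponent is therefore at most $\sum_vc_v|\mathcal S_v\cap\mathcal S_v'|+4R^2/n$.

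Since $c_v\le1/(1-e^{-\varepsilon})$, we have $e^{c_v}-1\le C'c_v$ for a constant $C'$. The intersection sizes are independent hypergeometric variables. Comparison with sampling with replacement gives

$$\mathbb Ee^{c_v|\mathcal S_v\cap\mathcal S'_v|}\le\Big(1+\frac{r_v}{J_v}(e^{c_v}-1)\Big)^{r_v}\le\exp(C'r_v^2c_v/J_v).$$

By the hypothesis on $L$,

$$\log\mathbb E_0f_k^2\le\frac{4R^2}n+\frac{2C'R(R+1)}{\min_vJ_v}=o(1+L),$$

uniformly in $T$.

Pass to a subsequence on which $L$ is bounded or tends to infinity. In the first case $\operatorname{Var}_0f_k\to0$, so $\mathbb E_0\min_kf_k\to1$. In the second, the Paley–Zygmund inequality gives $\mathbb P_0(f_k\ge1/2)\ge1/(4\mathbb E_0f_k^2)$. By independence,

$$\mathbb E_0\min_kf_k\ge\tfrac12(4\mathbb E_0f_1^2)^{-K}=e^{-o(L)}.$$

**Step 5 (conclusion).** Combining (12)–(14),

$$(1+\gamma)(1+16K\gamma)\varrho+e^{-\Omega(m)}\ge(1-\gamma)\Big(1-\frac1K\Big)\exp\Big(-\frac{L+\gamma}{1-\gamma}-o(1+L)\Big).$$

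The term $e^{-\Omega(m)}$ is negligible because $L=o(m)$. The worst-case error is at least $\varrho$, and $\gamma$ can be arbitrarily small. □

### A.5 Proof of Corollary 5.2

(a) Here $L$ is constant and every $M_v\to\infty$, so Theorem 5.1 gives the limit. Let $\Sigma$ denote the sum in (2).

If $a\ne0$ is feasible in (1), then (4) gives $a_v\le\beta_v(|a|-a_v)$, strictly whenever $a_v>0$. Rearranging and summing gives $|a|<\Sigma|a|$, so $\Sigma>1$.

Conversely, suppose $\Sigma>1$ and put $b_v=\beta_v/(1+\beta_v)$. Then $\beta_v(|b|-b_v)>b_v$ for every $v$. Since $h_v'(0+)=\beta_v$, a small positive multiple of $b$ is feasible.

(b) Fix $\lambda\in(0,1)$ and put $a_v=\lambda\ell_v(1)$. By (4), this vector is feasible once $1-e^{-\lambda(\Lambda-A)}\ge\lambda$. Thus eventually $\lambda\Lambda\le L\le\Lambda$. In the stated special case, $\ell_v(1)\sim mp_v^2/M$.

(c) Since $N\ge m$, we have $\Lambda\to\infty$. The construction leading to (10) succeeds with probability tending to one and does not use $L=o(m)$. Choose $\gamma$ with $(1-\gamma)^3(1+c)>1$ and take a union bound over the samples.

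With probability tending to one, the anchors of each cluster are connected at radius $\Delta$, and every sample is adjacent to an anchor. The radius-free rule then selects some $r\ge\Delta$ with the same $K$ components. Each sample's nearest anchor is at distance less than $\Delta$, so it belongs to the correct cluster. □

### A.6 Proof of Theorem 5.3

By the last argument, it suffices to show two properties at radius $\Delta$. The anchors of each cluster that have an observed view must be connected, and each sample in question must be adjacent to an anchor.

Each view has at most $M$ cells, and $K\le M$. Call two cells of $\mathcal X_{kv}$ *neighbors* if their closures meet. The resulting finite graph is connected because $\mathcal X_{kv}$ is connected. Points in equal or neighboring cells are at distance at most $2\Delta/3$.

(a) Except with probability $MVe^{-mp_-/M}\le\iota/2$, every cell of every view contains an observed anchor. Then, within each view, the observed anchors of each cluster are connected. Every observed value is also adjacent to an anchor.

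Fix a view with observation rate $p_+$. Except with probability $KVe^{-m\pi_{\min}p_-p_+}\le\iota/2$, it shares an observed anchor from each cluster with every other view. This joins the connected sets from the different views.

(b) Put $\Gamma_v=p_v\min\{1,mp_v/M\}$ and $\Gamma=\sum_v\Gamma_v$. Call a view *good* if each of its cells contains at least $m/(2M)$ anchors before masking. A Chernoff bound shows that a view fails to be good with probability at most $Me^{-m/(8M)}\le\iota/4$. By Markov's inequality, with probability at least $1-\iota/2$,

$$\sum_{v\text{ good}}\Gamma_v\ge\Gamma/2.$$

Condition on labels and features for which this holds. We reveal the masks of the good views one at a time and count merging components, as in Borůvka's algorithm.

Suppose the anchors of cluster $k$ currently form $D\ge2$ components, and let $C$ be one of them. In the next good view $v$, connectivity of the cell graph gives a cell, or a pair of neighboring cells, containing anchors both inside and outside $C$. One side has at least $m/(4M)$ anchors there, and the other has at least one. Both sides have an observed anchor there with probability at least

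$$p_v\big(1-e^{-mp_v/(4M)}\big)\ge(1-e^{-1/4})\Gamma_v\ge\Gamma_v/5.$$

In that event $C$ merges with another component. The number of components drops by at least half the number that merge. Thus each good view multiplies the conditional expectation of $D-1$ by at most $1-\Gamma_v/10$. After all good views, the probability that some cluster remains disconnected is at most $me^{-\Gamma/20}$.

A non-anchor sample is adjacent to an anchor of its own cell with probability at least $\Gamma_v/5$ in each good view, independently across views. It therefore has no adjacent anchor with probability at most $e^{-\Gamma/10}$. The total conditional failure probability is at most $Ne^{-\Gamma/20}\le\iota/2$. □

## B Positioning Table

Table 1: Guarantees for separated clusters with missing views.

| | SCoGF, Theorems 5.2–5.3 | Our Theorem 5.1 | Our Theorem 5.3(a) |
|---|---|---|---|
| Conclusion | Subspace and normalized-cut bounds | Misclustering rate | Exact on samples with a view |
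| Partition analyzed | Idealized | Actual output | Actual output |
| Number of views | At least of order $m^4$ | Any; nontrivial from two | Any |
| Eigengap assumed | Yes | No | No |
| Connected supports with a mass bound | Yes | No | Yes |
| Conditionally independent features assumed | No | Yes | No |
| Matching lower bound | No | Yes | Not claimed |

## C Limitations and Future Work

The upper bounds concern GiCoF and do not establish the same rates for the reconstruction weights of SCoGF. The results are theoretical, and we report no experiments. Like the guarantee they improve, they require separated supports. Connected components are sensitive to overlap between clusters.

Theorem 5.1 assumes conditionally independent views, and its algorithm is given $\Delta$. We prove radius-free guarantees only for exact recovery. The lower bound uses disconnected supports, so it establishes optimality over $\mathcal P$, not over the connected clusters of Assumption 3. For $m<N$, it does not cover methods that choose anchors adaptively or fit their rule on non-anchor samples. The sharp rate under Assumption 3 and adaptation to unknown $\Delta$ at constant error remain open.
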